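# Stretched Projections onto Bergman Spaces of Reinhardt Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bergman projection solves a least squares problem and is often unbounded on $L^p$. Raising one factor of the Gram matrix to an entrywise power, as in deterministic bridge regression, turns it into the monomial basis projection of Chakrabarti and Edholm, who proved boundedness on monomial polyhedra. We show that this projection is bounded on every pseudoconvex Reinhardt domain in $\mathbb C^2$ for all $1<p<\infty$. It is bounded on every such domain in every dimension exactly when $3/2\le p\le3$. The Bergman space $A^p$ is complemented in $L^p$ on all these domains exactly when $p\le3$. The counterexamples are smooth, bounded and convex.

## 1. Introduction

Let $A^p(\Omega)$ be the space of holomorphic functions in $L^p(\Omega)$, where $\Omega\subset\mathbb C^d$. A bounded projection onto $A^p$ gives a linear method of near-best holomorphic approximation. The orthogonal projection need not serve: on some pseudoconvex Reinhardt domains in $\mathbb C^2$ it is bounded only for $p=2$ [4]. The consequences of such failures for duality and approximation are studied in [3].

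Toh, Molteni and Lin [1] adapt least squares to an $\ell_k$ objective without iteration. For an under-determined system $X\alpha=y$, they replace the least norm solution $X^T(XX^T)^{-1}y$ by
$$W(XW)^{-1}y,\qquad W=|X^T|^{\circ 1/(k-1)},\tag{1}$$
where the power is entrywise. We call $W$ the stretched matrix. Only this linear stage of their formula is used here, and no optimality statement from [1] is assumed.

For monomials on a Reinhardt domain, with phases retained, $XW$ is diagonal. Formula (1) then leads to the *monomial basis projection*, introduced independently by Chakrabarti and Edholm [2]. Their work leaves open whether it is bounded on general pseudoconvex Reinhardt domains, and whether these domains always admit some bounded projection onto $A^p$.

The contributions of this work are the following.

- The stretched projection is bounded on all pseudoconvex Reinhardt domains if $3/2\le p\le3$, and for all $1<p<\infty$ if $d=2$. The bound is independent of the domain.
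- If $1\le p\le3$, or if $d=2$ and $1\le p<\infty$, then $A^p$ is complemented on these domains. It is isomorphic to $\ell_p$ unless it is finite-dimensional.
- For each $d\ge3$ there is a smoothly bounded convex Reinhardt domain on which $A^p$ is uncomplemented for all $3+4/(d-2)\le p<\infty$. Thus the exponent $3$ and the dimension $2$ are both optimal.
- Without pseudoconvexity, $A^p$ can be uncomplemented for every $p\in(1,\infty)\setminus\{2\}$, already in $\mathbb C^2$.

## 2. Preliminaries

A domain is *Reinhardt* if it is invariant under rotation of each coordinate. By Fejér summation, the Laurent monomials $e_\alpha=z^\alpha$ lying in $A^p$ span a dense subspace of it.

Let $1<p<\infty$ and $q=p/(p-1)$. Take $Xg=(\int g\bar e_\alpha)_\alpha$ for $g\in L^q$. Formula (1) with $k=q$, with phases retained, uses the columns $w_\alpha=e_\alpha|e_\alpha|^{p-2}$. Angular integration gives $XW=\operatorname{diag}(\|e_\alpha\|_p^p)$, and hence
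$$P_pf=\sum_\alpha\frac{\int f\bar w_\alpha}{\|e_\alpha\|_p^p}\,e_\alpha\quad\text{(primal form)},\qquad
R_pm=\sum_\alpha\frac{m_\alpha}{\|e_\alpha\|_p^p}\,w_\alpha\quad\text{(dual form)}.\tag{2}$$
The operator $P_p$ is first defined on functions with finitely many angular modes. If it is bounded, it extends to a projection onto $A^p$, and the square partial sums converge in norm by M. Riesz's theorem. The operator $P_2$ is the Bergman projection.

Write $z_l=e^{y_l+i\theta_l}$ with $\theta\in\mathbb T^d=[0,2\pi)^d$, and let $D\subset\mathbb R^d$ be the set of the resulting $y$. If $\Omega$ is pseudoconvex, then $D$ is convex. Multiplication by $\prod z_l^{2/p}$ identifies $L^p(\Omega)$ isometrically with $L^p(D\times\mathbb T^d)$. It sends $e_\alpha$ to $e^{\xi\cdot(y+i\theta)}$, where $\xi=\alpha+\frac2p\mathbf1$ and $\mathbf 1=(1,\dots,1)$. Fourier series will be indexed by this shifted lattice. At a frequency belonging to $A^p$, the operator $P_p$ acts by
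$$g\longmapsto a_\xi\int_D g\,a_\xi^{p-1}\,dy,\qquad a_\xi(y)=\frac{e^{\xi\cdot y}}{\|e^{\xi\cdot y}\|_{L^p(D)}}.\tag{3}$$

The closest earlier result is the boundedness of $P_p$ on monomial polyhedra [2], for which $D$ is a simplicial cone. The isomorphism $A^p\cong\ell_p$ for the disc is due to Lindenstrauss and Pełczyński [5]. The Bergman projection is bounded for all $1<p<\infty$ on smooth convex domains of finite type [6], but not on all smooth pseudoconvex domains [7].

For the tube over the light cone, Békollé and Bonami [8] found that the Bergman projection is unbounded when $p\ge(3d-2)/(d-2)$. Our convex example is modelled on this obstruction. Our use of frequency cells and almost orthogonality follows the analysis of symmetric cones in [9]. A general convex set has no transitive symmetry group, and Lemmas 1 and 2 replace the use of that group.

## 3. The Stretched Projection

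Throughout this section $D$ is open and convex. Implicit constants may depend on $d$ and on the exponents and numerical parameters in each statement, but never on $D$.

### 3.1 A cap measure for frequency localization

Let $\Gamma=\{\xi:\int_De^{\xi\cdot y}dy<\infty\}$. We assume $\Gamma\ne\emptyset$, since otherwise $A^p=\{0\}$. For $\xi\in\Gamma$, the sets $\{y\in D:\xi\cdot y>t\}$ are open, convex and of finite volume, hence bounded. Choose $y_\xi\in\overline D$ maximizing $\xi\cdot y$, and put
$$\delta_\xi(y)=\xi\cdot(y_\xi-y),\qquad C_\xi=\{y\in D:\delta_\xi(y)<1\},$$
$$V(\xi)=|C_\xi|,\qquad \|\eta\|_\xi=\sup_{y,y'\in C_\xi}\eta\cdot(y-y').$$
For $y\in D$, the point $y_\xi+(y-y_\xi)/(1+\delta_\xi(y))$ lies in $C_\xi$. Therefore
$$|\eta\cdot(y-y_\xi)|\le\|\eta\|_\xi(1+\delta_\xi(y)),\qquad |\{\delta_\xi<t\}|\le(1+t)^dV(\xi).\tag{4}$$
In particular $\int_De^{-c\delta_\xi}\approx V(\xi)$ for each $c>0$, and $\Gamma$ is a cone.

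Given points $\xi_j\in\Gamma$, abbreviate the associated objects by $y_j,\delta_j,C_j,V_j,\|\cdot\|_j$. Let $B_j=\{\xi:\|\xi-\xi_j\|_j<1/4\}$, and let $\frac12B_j$ be the concentric ball of half the radius. A *$j$-bump of height $H$* is a smooth function $\sigma$ supported in $B_j$ with
$$|\partial_\eta^n\sigma|\lesssim H\|\eta\|_j^n\qquad(0\le n\le d+1).$$
By John's ellipsoid theorem and a linear change of variables, $\|\check\sigma\|_1\lesssim H$. The Fourier multiplier $T_\sigma$ thus has norm $\lesssim H$ on every $L^r(\mathbb T^d)$, $1\le r\le\infty$.

**Lemma 1.** *The points $\xi_j$ can be chosen so that the following hold.*

1. *The balls $B_j$ lie in $\Gamma$, have bounded overlap, and satisfy $|B_j|\approx1/V_j$. For $\xi\in B_j$,*
$$\tfrac34(1+\delta_j)\le1+\delta_\xi\le\tfrac32(1+\delta_j),\qquad V(\xi)\approx V_j.\tag{5}$$
2. *There are real $j$-bumps $\psi_j$ of height $1$, supported in $\frac12B_j$, with $\sum\psi_j^2=1$ on $\Gamma$.*
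3. *For $b>0$ and $y\in D$, the function $\xi\mapsto\psi_j(\xi)a_\xi(y)^b$ is a $j$-bump of height $V_j^{-b/p}e^{-b\delta_j(y)/2}$. For $y\in C_j$, the function $\psi_j(\xi)/a_\xi(y)$ is a $j$-bump of height $V_j^{1/p}$.*

*Proof.* If $\|\eta\|_\xi\le1/4$, then (4) gives
$$\tfrac34\delta_\xi(y)-\tfrac14\le(\xi+\eta)\cdot(y_\xi-y)\le\tfrac54\delta_\xi(y)+\tfrac14.\tag{6}$$
Thus $\xi+\eta\in\Gamma$, and $\delta_{\xi+\eta}$ exceeds the middle expression by a constant in $[0,1/4]$. This proves (5). By (4), the norms $\|\cdot\|_\xi$ and $\|\cdot\|_{\xi+\eta}$ agree within a factor $6$.

We now use the standard covering for slowly varying norms [10, §1.4]. Take a maximal family of disjoint balls of radius $10^{-3}$. The concentric balls of radius $1/16$ cover $\Gamma$, and those of radius $1/4$ have bounded overlap by comparison of volumes. Take cutoffs equal to $1$ up to radius $1/16$ and supported within radius $1/8$. Dividing them by the square root of the sum of their squares gives $\psi_j$. John's theorem gives $|B_j|V_j\approx1$.

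Finally, write
$$a_\xi(y)=e^{\xi\cdot(y-y_j)}\Big(\int_De^{p\xi\cdot(y'-y_j)}dy'\Big)^{-1/p}.$$
On $B_j$, the first factor is $\lesssim e^{-3\delta_j(y)/4}$ by (6), and it is $\approx1$ if $y\in C_j$. By (4), each derivative $\partial_\eta$ contributes a factor at most $\|\eta\|_j(1+\delta_j(y))$. For the same reasons the integral is $\approx V_j$, with derivatives $O(V_j\|\eta\|_j^n)$. Part 3 follows. ∎

We also need a volume attached to points of $D$. Let
$$K_y=\{\xi:\xi\cdot(y'-y)\le1\text{ for all }y'\in D\},\qquad v(y)=1/|K_y|.$$
The set $K_y$ is a convex body containing $0$. Polarity gives $v(y)\gtrsim|\mathcal E|$ for every ellipsoid $\mathcal E\subset D$ centred at $y$.

We have $\{\xi\in\Gamma:\delta_\xi(y)\le t\}=tK_y\cap\Gamma$, and $V(t\xi)\le V(\xi)$ for $t\ge1$. Hence, for $0<\varepsilon\le1$,
$$\sum_jV_j^{-\varepsilon}e^{-c\delta_j(y)}\lesssim\int_\Gamma V(\xi)^{1-\varepsilon}e^{-2c\delta_\xi(y)/3}d\xi\lesssim\int_{K_y\cap\Gamma}V(\xi)^{1-\varepsilon}d\xi.\tag{7}$$

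**Lemma 2.** *Let $c>0$. Suppose that $1\le s\le2$, or that $d=2$ and $1\le s<\infty$. Then, for $b_j\ge0$,*
$$\int_D\Big(\sum_jb_je^{-c\delta_j(y)}\Big)^sdy\lesssim\sum_jb_j^sV_j.\tag{8}$$

*Proof.* The case $s=1$ follows from (4).

*The case $s=2$.* For bounded, compactly supported $f$ on $D$ and $g$ on $\Gamma$, put
$$I(\zeta)=\int_\Gamma\int_De^{-\zeta\delta_\xi(y)}f(y)g(\xi)\,dy\,d\xi.$$
This entire function is bounded on $\operatorname{Re}\zeta\ge0$, because $\delta_\xi\ge0$. For $\zeta=it$, the kernel is $e^{it\xi\cdot y}$ times a unimodular function of $\xi$. Plancherel's theorem gives
$$|I(it)|\le(2\pi/|t|)^{d/2}\|f\|_2\|g\|_2.$$
The Phragmén–Lindelöf principle, applied to $\zeta^{d/2}I(\zeta)$, gives the same bound for $I(t)$ with $t>0$. So the kernel $e^{-t\delta_\xi(y)}$ maps $L^2(\Gamma)$ to $L^2(D)$ with norm at most $(2\pi/t)^{d/2}$.

Apply this with $t=2c/3$ and $g=\sum b_jV_j\chi_{B_j}$. We have $\|g\|_2^2\lesssim\sum b_j^2V_j$, and by (5) the image of $g$ is $\gtrsim\sum b_je^{-c\delta_j}$. This proves (8) for $s=2$. Interpolation covers $1<s<2$.

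*The planar case.* If $G\subset\mathbb R^2$ is convex with diameter at most $L$, its inner boundary layer of width $t$ has area $O(Lt)$. Hence
$$\int_G\operatorname{dist}(x,\partial G)^{-\beta}dx\lesssim L^{2-\beta}\qquad(0\le\beta<1).\tag{9}$$
We claim that, for $0<\varepsilon<1$ and $0\le\gamma<1/2$,
$$\sum_jV_j^{-\varepsilon}e^{-c\delta_j(y)}\lesssim v(y)^{-\varepsilon},\qquad\int_De^{-c\delta_j}(V_j/v)^\gamma dy\lesssim V_j.\tag{10}$$
Both inequalities are invariant under affine changes of $D$.

For the first, assume that $y=0$ and that $K=K_0$ contains a unit disc and has diameter at most $4$. Then $v(0)\approx1$. Let $\xi\in K\cap\Gamma$ and $\rho=\operatorname{dist}(\xi,\partial K)>0$. Every $y'\in C_\xi$ satisfies $|\xi\cdot y'|\le1$. It also satisfies $(\xi+\eta)\cdot y'\le1$ whenever $|\eta|\le\rho$, so $|y'|\le2/\rho$. Therefore
$$V(\xi)\le\frac{8}{\rho|\xi|}.$$
By (9), the part of the last integral in (7) with $|\xi|\approx2^{-n}$ is $\lesssim2^{n(1-\varepsilon)}2^{-n(1+\varepsilon)}$. These terms are summable.

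For the second, assume that $C_j$ contains a unit disc and has diameter at most $4$. The convex set $G_t=\{\delta_j<t\}$ has diameter $O(1+t)$, and $v\gtrsim\operatorname{dist}(\cdot,\partial G_t)^2$ on it. Apply (9) with $\beta=2\gamma$, and sum over $t=1,2,\dots$ with weights $e^{-ct}$.

Now choose $\varepsilon$ with $\varepsilon(s-1)<1/2$. Hölder's inequality and the first bound in (10) give
$$\Big(\sum_jb_je^{-c\delta_j}\Big)^s\lesssim\sum_jb_j^s(V_j/v)^{\varepsilon(s-1)}e^{-c\delta_j}.$$
Integrating and using the second bound proves (8). ∎

**Remark 1.** Rotating a Laplace transform into a Fourier transform is a classical device. A related complex deformation appears in Berndtsson's proof of the Bourgain–Milman theorem [11].

**Lemma 3.** *Suppose that $1\le r\le3$, or that $d=2$ and $1\le r<\infty$. Let $\sigma_j(\cdot,y)$ be $j$-bumps supported in $\frac12B_j$, of height $V_j^{-1/r}e^{-c\delta_j(y)}$, depending measurably on $y$. Then*
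$$S(f_j)(y,\cdot)=\sum_jT_{\sigma_j(\cdot,y)}f_j$$
*defines an operator from $\ell_r(L^r(\mathbb T^d))$ to $L^r(D\times\mathbb T^d)$ of norm $\lesssim1$.*

*Proof.* Choose $j$-bumps $\tilde\psi_j$ of height $1$ that equal $1$ on $\frac12B_j$. The map $(g_j)\mapsto\sum T_{\tilde\psi_j}g_j$ is bounded from $\ell_1(L^1)$ to $L^1$ and from $\ell_1(L^\infty)$ to $L^\infty$. By bounded overlap, it is also bounded from $\ell_2(L^2)$ to $L^2$. Interpolation shows that functions $g_j$ with spectra in $\frac12B_j$ satisfy
$$\Big\|\sum g_j\Big\|_r\lesssim\Big(\sum\|g_j\|_r^t\Big)^{1/t},\qquad t=\min(r,r'),$$
where $r'$ is the conjugate exponent. Applying this for each $y$ gives
$$\|S(f_j)\|_r^r\lesssim\int_D\Big(\sum_j\|f_j\|_r^tV_j^{-t/r}e^{-ct\delta_j}\Big)^{r/t}dy.$$
Since $r/t=\max(1,r-1)$, Lemma 2 bounds the right side by a constant times $\sum\|f_j\|_r^r$. ∎

### 3.2 The stretched projection in primal form

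**Theorem 1.** *Let $\Omega\subset\mathbb C^d$ be a pseudoconvex Reinhardt domain. Suppose that $3/2\le p\le3$, or that $d=2$ and $1<p<\infty$. Then $P_p$ is a projection of $L^p(\Omega)$ onto $A^p(\Omega)$, with norm bounded in terms of $d$ and $p$ only.*

*Proof.* Let $S$ and $S'$ be the operators of Lemma 3 with symbols $\psi_ja_\xi$ and $\psi_ja_\xi^{p-1}$. By Lemma 1, the heights are
$$V_j^{-1/p}e^{-\delta_j/2}\qquad\text{and}\qquad V_j^{-1/q}e^{-(p-1)\delta_j/2}.$$
Both $r=p$ and $r=q$ are allowed in Lemma 3. So $S$ is bounded with exponent $p$, and $S'$ with exponent $q$. Because $\sum\psi_j^2=1$, the bounded operator $S(S')^*$ acts by (3) at every lattice frequency in $\Gamma$ and annihilates the other frequencies.

The frequencies in $\Gamma$ are those of the Laurent monomials in $L^p$. It remains to discard the monomials with poles in $\Omega$. If $\Omega$ meets $\{z_l=0\}$, integrability forces $\alpha_l>-2/p$, so a pole requires $\alpha_l=-1$. Deleting this one angular mode has norm at most $2$. Doing so for each such $l$ gives $P_p$. ∎

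**Remark 2.** Stretching makes both factors in (3) powers of the same exponential, so both are concentrated on the cap $C_\xi$. For the Bergman projection acting on $L^p$, the two exponents are $\alpha+\frac2p\mathbf1$ and $\alpha+\frac2q\mathbf1$. Their caps can be far apart.

### 3.3 The stretched projection in dual form

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the moment problem $Xg=m$ has a solution in $L^q(\Omega)$. Then $R_pm$ is a solution, and*
$$\|R_pm\|_q\le C(d,p)\min\{\|g\|_q:Xg=m\}.$$

*Proof.* For any solution $g$, formula (2) gives $R_pm=P_p^*g$. Since $P_pe_\alpha=e_\alpha$, this function has the same moments as $g$. Theorem 1 bounds its norm. ∎

### 3.4 Extension to small exponents and to tubes

**Theorem 3.** *Let $\Omega\subset\mathbb C^d$ be a pseudoconvex Reinhardt domain. Suppose that $1\le p\le3$, or that $d=2$ and $1\le p<\infty$. Then $A^p(\Omega)$ is the range of a projection on $L^p(\Omega)$ of norm at most $C(d,p)$. If it is infinite-dimensional, it is isomorphic to $\ell_p$.*

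*Proof.* Let $E_j$ be the John ellipsoid of $C_j$ shrunk by one half about its centre. Then $|E_j|\approx V_j$, and $v\gtrsim V_j$ on $E_j$. By (7) with $\varepsilon=1$,
$$\sum_j\chi_{E_j}(y)\lesssim v(y)\sum_jV_j^{-1}e^{-\delta_j(y)}\lesssim1.$$
Define $Af=(f_j)$ by
$$\hat f_j(\xi)=\frac{\psi_j(\xi)}{|E_j|}\int_{E_j}\frac{\hat f(y,\xi)}{a_\xi(y)}\,dy.$$
Lemma 1 and Hölder's inequality give $\|f_j\|_p\lesssim\|f\|_{L^p(E_j\times\mathbb T^d)}$. So $A$ is bounded into $\ell_p(L^p)$.

The operator $S$ from the proof of Theorem 1 is bounded in the present range. The product $SA$ is a projection onto the closed span of the Laurent monomials in $L^p$. Removing poles as before gives a projection onto $A^p$.

Each $B_j$ is bounded, so the $j$th coordinate of $A$ has finite-dimensional range. On this range, the identity is approximated arbitrarily well by a conditional expectation onto a finite partition of $\mathbb T^d$. Inserting these expectations between $A$ and $S$ shows that an invertible operator on $A^p$ factors through $\ell_p$. Hence $A^p$ is isomorphic to a complemented subspace of $\ell_p$. Every infinite-dimensional such subspace is isomorphic to $\ell_p$ [12]. ∎

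**Theorem 4.** *For $d,p$ as in Theorem 1, the ordinary Bergman projection of every convex tube $D+i\mathbb R^d$ has norm at most $C(d,p)$ on $L^p$.*

*Proof.* By the Paley–Wiener description of $A^2$ on a tube, after Fourier transformation in $\theta$ this projection has kernel
$$\frac{e^{\xi\cdot y}e^{\xi\cdot y'}}{\int_De^{2\xi\cdot u}du}\qquad(\xi\in\Gamma),$$
and vanishes for $\xi\notin\Gamma$. Lemma 3 holds with $\mathbb R^d$ in place of $\mathbb T^d$, with the same proof. Let $a_\xi$ now be normalized in $L^2(D)$. The projection is $S(S')^*$ for the symbols $V_j^{1/2-1/p}\psi_ja_\xi$ and $V_j^{1/2-1/q}\psi_ja_\xi$. These have the heights required in Lemma 3. ∎

## 4. Case Studies

Two examples show that the hypotheses above are needed. In both we average a given projection over the torus. This preserves its range, does not increase its norm, and makes it act separately on each angular frequency.

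### 4.1 A smooth convex domain

**Theorem 5.** *Let $d\ge3$ and $p_d=(3d-2)/(d-2)$. There is a bounded convex Reinhardt domain $\Omega\subset\mathbb C^d$ with $C^\infty$ boundary such that:*

1. *$A^p(\Omega)$ is not complemented in $L^p(\Omega)$ for $p_d\le p<\infty$;*
2. *for $1<p<\infty$ with $\max(p,q)\ge p_d$, neither $P_p$ nor the Bergman projection is bounded on $L^p(\Omega)$.*

*Proof.* **Step 1: the domain.** Fix a smooth, convex, nondecreasing function $\Theta$ with $\Theta(t)=0$ for $t\le-1/2$ and $\Theta(t)=t+3/8$ for $t\ge-1/4$. On $\mathbb R^{d-1}$ put $c_n=(1+2^{-n})\mathbf1$ and
$$\phi_n(x)=\Theta\Big(2^n\Big[\sqrt{|x-c_n|^2+16^{-n-1}}+2\,\mathbf1\cdot(x-c_n)\Big]\Big).$$
The square root smooths a conical vertex, as it smooths the absolute value in [1]. Each $\phi_n$ is smooth, convex and nondecreasing in every variable. At $x=0$, and at $x=c_m$ for $m>n$, the argument of $\Theta$ is at most $-7/8$.

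Write $\lambda_n=\epsilon_n(2/3)^n$. Choose $\epsilon_n\in(0,2^{-n})$ successively so that, for $m\ge2$,
$$\epsilon_m\|\phi_m\|_{C^m([0,m+2]^{d-1})}\le2^{-m}\min_{n<m}\lambda_n.$$
Define
$$\Phi(z)=|z_d|^2+\sum_{n\ge1}\epsilon_n\phi_n(|z_1|^2,\dots,|z_{d-1}|^2),\qquad\Omega=\{\Phi<1\}.$$
The function $\Phi$ is smooth and convex, vanishes at $0$, and tends to infinity. So $\Omega$ is bounded and convex, with smooth boundary.

**Step 2: a limiting cone.** Introduce coordinates $u=(u',u_d)$ by
$$|z_l|^2=(1+2^{-n})e^{3^{-n}u_l}\quad(l<d),\qquad|z_d|^2=(1-\tfrac38\epsilon_n)e^{\lambda_n(u_d-2\,\mathbf1\cdot u')}.$$
This is an affine change $y=y^{(n)}+L_nu$, with $L_n$ invertible and $L_n\to0$.

Let $u$ stay in a compact set, and let $n$ be large. The terms of $\Phi$ with index below $n$ vanish. Those with index above $n$ contribute at most $2^{-n}\lambda_n$. The $n$th term equals $\frac38\epsilon_n+\lambda_n(|u'|+2\,\mathbf1\cdot u'+o(1))$. Consequently
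$$(\Phi-1)/\lambda_n\longrightarrow u_d+|u'|$$
locally uniformly. The rescaled convex sets $D_n$ therefore converge locally to the cone $D_\infty=\{u_d<-|u'|\}$. Its frequency cone is $\Gamma_\infty=\{\xi_d>|\xi'|\}$.

Put $u^0=(0,-1)$, and let $K\subset\Gamma_\infty$ be compact. On a sufficiently large sphere $|u-u^0|=\varrho$, all points of $D_n$ satisfy $\xi\cdot(u-u^0)\le-1$ for $\xi\in K$ and large $n$. By convexity, points of $D_n$ outside this sphere satisfy $\xi\cdot(u-u^0)\le-|u-u^0|/\varrho$. Dominated convergence gives, for each finite $r\ge1$,
$$\chi_{D_n}e^{\xi\cdot u}\to\chi_{D_\infty}e^{\xi\cdot u}\quad\text{in }L^r,\text{ uniformly for }\xi\in K.\tag{11}$$

**Step 3: reduction to one claim.** We prove the following.

> *For $p_d\le r<\infty$ and $\kappa,s>0$, the closed span of the functions $e^{\xi\cdot(y+i\theta)}$, $\xi\in\mathbb N_0^d+s\mathbf1$, is uncomplemented in $L^r(\kappa D\times\mathbb T^d)$.*

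Taking $r=p$, $\kappa=1$ and $s=2/p$ gives part 1, and also part 2 for $p\ge p_d$. Suppose instead that $q\ge p_d$. If $P_p$ were bounded, its adjoint would project $L^q$ onto the closed span of the functions $e^{(p-1)\xi\cdot y+i\xi\cdot\theta}$. This contradicts the claim with $r=q$ and $\kappa=p-1$. The remaining assertion about the Bergman projection follows from self-adjointness.

Suppose that the claim fails, and let $Q$ be an averaged projection of norm $M$. Absorb $\kappa$ into the affine change of Step 2, and apply $L_n^{-1}$ to the angular variable too. Norms change by a common factor. The frequencies now form the shifted lattice $\Lambda_n=L_n^T(\mathbb Z^d+s\mathbf1)$, whose mesh tends to zero.

For large $n$, every $\xi\in\Lambda_n\cap K$ occurs in the range of $Q$. Indeed, (11) on a neighbourhood of $K$ shows that $\xi-sL_n^T\mathbf1$ is an integrable frequency. Integrable frequencies have positive entries in the original coordinates, because $0\in\Omega$. For these $\xi$,
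$$Q(g(u)e^{i\xi\cdot\theta})=\ell_\xi(g)e^{\xi\cdot(u+i\theta)},\qquad\ell_\xi(e^{\xi\cdot u})=1,\qquad\|\ell_\xi\|\le\frac M{\|e^{\xi\cdot u}\|_{L^r(D_n)}}.\tag{12}$$

**Step 4: test functions.** Fix a nonzero $\psi\ge0$ in $C_c^\infty(\Gamma_\infty)$. Choose a compact set $E\subset D_\infty$ such that
$$\|e^{\xi\cdot u}\|_{L^r(D_\infty\setminus E)}\le\frac1{4M}\|e^{\xi\cdot u}\|_{L^r(D_\infty)}\qquad(\xi\in\operatorname{supp}\psi).\tag{13}$$
Constants in the rest of this proof may depend on $d,r,M,\psi,E$.

For $R\ge1$ and $\omega\in S^{d-2}$, let $G=G_{R,\omega}$ be the symmetric matrix with eigenvalue $R^2$ on $(\omega,1)$, eigenvalue $1$ on $(-\omega,1)$, and eigenvalue $R$ on their orthogonal complement. It preserves both cones, and $\det G=R^d$. Define
$$F_G^{(n)}(u,\theta)=\chi_{GE}(u)\,R^d|\det L_n|\sum_{\xi\in\Lambda_n}\psi(G\xi)e^{\xi\cdot(u+i\theta)}.$$
By Poisson summation, this is a periodization in $\theta$, with unimodular coefficients, of $F(G^{-1}u,G^{-1}\theta)$, where
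$$F(u,\theta)=\chi_E(u)\int\psi(\xi)e^{\xi\cdot(u+i\theta)}d\xi.$$
The function $F$ decays rapidly in $\theta$, and the shortest period tends to infinity. Hence
$$\lim_n\|F_G^{(n)}\|_r^r=R^{2d}\|F\|_r^r.\tag{14}$$

By (11)–(13), for large $n$ the operator $Q$ replaces the factor $\chi_{GE}$ in each term by a number within $1/2$ of $1$. Also $|\xi|\le|G\xi|\lesssim1$ in every nonzero term, so $e^{\xi\cdot u^0}\gtrsim1$. Passing to the limit in the Riemann sum gives
$$\liminf_n\operatorname{Re}\,QF_G^{(n)}(u^0,0)\ge c_0>0,\tag{15}$$
with $c_0$ independent of $G$.

**Step 5: summation.** Points of $G_{R,\omega}E$ satisfy $|u_d|\approx R^2$ and $u'/u_d=\omega+O(1/R)$. Fix a sufficiently large $\rho$. For each $R=\rho,\rho^2,\dots,\rho^J$, choose a maximal $(\rho/R)$-separated set of directions $\omega$. It has $\approx R^{d-2}$ elements, and all the resulting sets $GE$ are disjoint. Put
$$H_n=\sum_GR^{-(d-2)}F_G^{(n)}.$$
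The assumption $r\ge p_d$ means that $(r-1)(d-2)\ge2d$. So (14) and (15) give
$$\lim_n\|H_n\|_r^r\lesssim\sum_RR^{2d-(r-1)(d-2)}\le J,\qquad\liminf_n\operatorname{Re}\,QH_n(u^0,0)\gtrsim J.$$
The function $QH_n$ is holomorphic in $u+i\theta$. The mean value inequality on a fixed ball about $(u^0,0)$ gives $|QH_n(u^0,0)|\lesssim M\|H_n\|_r$ for large $n$. Thus $J\lesssim J^{1/r}$ for every $J$, a contradiction. ∎

### 4.2 A domain that is not pseudoconvex

We use the periodic form of Fefferman's theorem [13]: the circular partial sum operators are not uniformly bounded on $L^p(\mathbb T^2)$ if $p\ne2$.

**Theorem 6.** *There is a bounded Reinhardt domain in $\mathbb C^2$ on which $A^p$ is uncomplemented in $L^p$ for every $p\in(1,\infty)\setminus\{2\}$.*

*Proof.* We construct a bounded connected open set $D\subset\mathbb R^2$ and take $\Omega=\{z:(\log|z_1|,\log|z_2|)\in D\}$. Every Laurent monomial then belongs to $A^p$. Put
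$$x_n=(\cos2^{-n},\sin2^{-n}),\qquad\rho_n=4^{-n}/100,\qquad U_n=\operatorname{conv}\big(B(0,\tfrac12)\cup B(x_n,2\rho_n)\big).$$
For $m\ne n$ we have $x_n\cdot y\le1-4\rho_n$ on $U_m$. The set $D$ is the union of $B(0,1/2)$ and pieces lying in the sets $U_n$. The $n$th piece depends on a large integer $N=N_n$ and consists of the following.

- A disc $E$ centred at $x_n$, of area $\mu=e^{-2\rho_nN^2}$.
- For each $\beta\in\mathbb Z^2$ with $n<|\beta|\le2n$, a disc centred at $y_\beta=x_n+\rho_n\beta/|\beta|$, of area
$$\mu\exp\big(-N^2x_n\cdot(y_\beta-x_n)-N\rho_nt_\beta\big),\qquad t_\beta=(n+|\beta|)/2.$$
- Open channels joining these discs to $B(0,1/2)$, of total area at most $e^{-N^3}$.

For $1<p\le n$, choose $\xi^0\in\mathbb Z^2+\frac2p\mathbf1$ nearest to $N^2x_n/p$. Consider the frequencies $\xi=\xi^0+\lfloor N/p\rfloor\gamma$, where $\gamma\in\mathbb Z^2$ and $|\gamma|\le2n$. They satisfy $p\xi=N^2x_n+N\gamma+O_n(1)$.

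As $N\to\infty$, the function $e^{p\xi\cdot y}$ is constant on each small disc up to a factor $1+o(1)$. Its integral over the channels, over $B(0,1/2)$ and over $\bigcup_{m\ne n}U_m$ is negligible compared with its integral over $E$. The integral over the disc at $y_\beta$, divided by that over $E$, equals
$$\exp\big(N\rho_n(\gamma\cdot\beta/|\beta|-t_\beta)+O_n(1)\big).$$
This tends to zero for every $\beta$ if $|\gamma|\le n$. It tends to infinity for $\beta=\gamma$ if $|\gamma|>n$.

Put $e=|E|^{-1/p}\chi_E$. We can therefore choose $N_n$, independently of the other pieces, so that for all $1<p\le n$,
$$\|a_\xi-e\|_p\le n^{-3}\quad(|\gamma|\le n),\qquad\|a_\xi\chi_E\|_p\le n^{-3}\quad(n<|\gamma|\le2n).\tag{16}$$

Suppose that $Q$ is an averaged projection onto $A^p$, of norm $M$. At frequency $\xi$ it has the form $g\mapsto\ell_\xi(g)a_\xi$, with $\ell_\xi(a_\xi)=1$ and $\|\ell_\xi\|\le M$. The map
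$$f\longmapsto\int_De^{p-1}\,Q(e\otimes f)\,dy$$
is a multiplier on $L^p(\mathbb T^2)$ of norm at most $M$, with symbol $\ell_\xi(e)\int a_\xi e^{p-1}$. For $n\ge p$, (16) shows that this symbol is within $O(Mn^{-3})$ of $\chi_{\{|\gamma|\le n\}}$ at the $O(n^2)$ frequencies above.

Apply the multiplier to $e^{i\xi^0\cdot\theta}f(\lfloor N/p\rfloor\theta)$. It follows that the circular partial sum of radius $n$ has norm $O(M)$ on functions with spectrum in $\{|\gamma|\le2n\}$. Composing with a smooth frequency cutoff removes this restriction, contradicting Fefferman's theorem. ∎

### 4.3 Summary of results and observations

Since $p_d$ decreases to $3$, Theorems 1, 3 and 5 give the following answers for pseudoconvex Reinhardt domains.

- **All dimensions.** The stretched projection is always bounded if and only if $3/2\le p\le3$. For finite $p\ge1$, some bounded projection onto $A^p$ always exists if and only if $p\le3$.
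- **All exponents.** Both properties hold for every $1<p<\infty$ in $\mathbb C^2$. Neither does so in any higher dimension.
- **Fixed dimension.** For a fixed $d\ge3$, we have not decided boundedness of $P_p$ when $3<\max(p,q)<p_d$, or complementation when $3<p<p_d$.

## 5. Conclusion

Stretching one factor of the Gram matrix by an entrywise power gives an explicit projection onto $A^p$. On pseudoconvex Reinhardt domains it is uniformly bounded for all $1<p<\infty$ in two variables, and on the optimal common range $[3/2,3]$ in any number of variables. For every $p>3$, the obstruction in high dimension applies to all projections and occurs on smooth convex domains.
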